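\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\spnewtheorem{clm}[theorem]{Claim}{\bfseries}{\itshape}
\newenvironment{claimproof}{\par\noindent\textit{Proof.}\ }{\hfill$\lhd$\par\medskip}
\newcommand{\mypara}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\myparaI}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}
  #1\\[0.2ex]\textbf{Input:} #2\\[0.2ex]\textbf{Question:} #3
  \end{minipage}\end{center}}
\newcommand{\SR}{\textsc{Stable Roommates}}
\newcommand{\DelMP}{\textup{CSR-\textsf{DelAg}-\textsf{MP}}}
\newcommand{\DelMA}{\textup{CSR-\textsf{DelAg}-\textsf{MA}}}
\DeclareMathOperator{\fst}{first}
\DeclareMathOperator{\snd}{second}
\DeclareMathOperator{\lst}{last}
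\DeclareMathOperator{\opt}{opt}

\title{Control by Deleting Agents in Stable Roommates:
A Short Proof Without Stable Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Control by Deleting Agents in Stable Roommates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen and Schlotter proved that, in an instance of \SR\ with strict and possibly
incomplete preference lists, one can compute in polynomial time the fewest agents
whose deletion lets some stable matching contain a given pair, or cover a given
agent. Their proof rests on Tan's theory of stable partitions and on a theorem of
Tan and Hsueh. We give a short proof that uses no outside result. Following
Irving's algorithm, we remove one last entry of a preference list at a time, until
no list has two entries. A single exchange argument shows that these removals
preserve the optimum, which in the end is the number of empty lists.
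\end{abstract}

\section{Introduction}

In \SR, each agent ranks the agents it is willing to be paired with. We look for a
matching that is \emph{stable}: no two agents should prefer each other to what the
matching gives them. Such a matching always exists in the bipartite case,
\textsc{Stable Marriage}, but not in general~\cite{GS62}. Irving~\cite{Irv85}
showed that its existence can be tested in polynomial time.

In a \emph{control} problem, an organizer changes the instance as little as possible
in order to reach a goal. Here the organizer may delete agents (\textsf{DelAg}), and
wants a stable matching that contains a given pair (\textsf{MP}) or covers a given
agent (\textsf{MA}).

\begin{example}\label{exa}
Consider five agents with the lists
\[
a\colon x\succ b,\qquad b\colon a,\qquad x\colon y\succ z\succ a,\qquad
y\colon z\succ x,\qquad z\colon x\succ y.
\]
In any matching, one of $x,y,z$ has no partner among the other two, and it blocks
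with the one that ranks it first. After deleting any one of $x,y,z$, the remaining
two and the pair $\{a,b\}$ form a stable matching.
\end{example}

Chen and Schlotter~\cite{CS25} classified the complexity of a large family of
control and bribery problems for stable matchings. Their main algorithmic
result~\cite[Theorem~3.1]{CS25} says that the two problems above, \DelMP\ and
\DelMA, are in~$\mathrm{P}$. They truncate some preference lists and then invoke
three results on \emph{stable partitions}, a relaxation of stable matchings that
arranges the agents in cycles called parties:
\begin{compactitem}
\item a stable partition exists and can be found efficiently~\cite{Tan91a};
\item deleting one agent from each odd party of size at least three leaves an
instance with a stable matching~\cite{Tan91b};
\item deleting an agent destroys at most one odd party~\cite[Corollary~3.9]{TH95}.
\end{compactitem}

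\mypara{Our contributions.}
We prove the same theorem without these three results, and without any other theorem
about stable matchings. The proof has one operation and one exchange argument. We
write the option of staying unmatched at the end of every list, and the operation
removes the last entry of one list. The exchange argument gives certain agents
better partners, and pays for each deleted agent that it brings back by deleting an
abandoned partner. No parity argument is needed, and odd cycles are not a separate
case.

We aim at simplicity rather than speed. For $n$ agents and $m$ acceptable pairs, our
algorithm for \DelMP\ takes $O(n(n+m))$ time, whereas the stable partition used
in~\cite{CS25} can be found in linear time. We do not revisit the hardness results
of~\cite{CS25}.

\myparaI{Outline.}
Section~\ref{sec:prelim} defines the problems, Section~\ref{sec:control} contains
the whole proof, and Section~\ref{sec:conclusion} concludes.

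\mypara{Related work.}
Boehmer et al.~\cite{BBHN21} solved the problem for a given pair in the marriage
setting. The idea of cutting the lists of the agents who might block with that pair
comes from their work and from~\cite{CS25}; it is our first step too.

The entries that we remove afterwards are found as in Irving's
algorithm~\cite{Irv85}; see also~\cite[Chapter~4]{GI89}. The two cases of
Claim~\ref{clm:find} correspond to its two phases, and the cycle in the second case
is a \emph{rotation}. Unlike Irving, we remove only one pair of a rotation and we
continue when a list becomes empty. Thus we never have to analyze the table left by
eliminating a whole rotation.

The closest earlier method is that of Tan~\cite{Tan90}, who modified Irving's
algorithm to find a largest set of pairs that are stable among themselves. The plan
of applying Irving's reductions to a deletion problem is therefore his, and we claim
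no priority for the exchange argument in the case of his problem. B\'erczi, Cs\'aji,
and Kir\'aly~\cite{BCK24} gave a simpler treatment of agent deletion when the goal is
just that a stable matching exists. They use a counting argument over a stable
partition, which they obtain from~\cite{Tan91a}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model for \SR}

An instance $I$ consists of a set $U$ of $n$ agents and, for each $u\in U$, a
strictly ordered list of the other agents that are \emph{acceptable} to~$u$.
Acceptability is mutual, and $m$ is the number of acceptable pairs. A
\emph{matching} $M$ is a set of disjoint acceptable pairs. We write $M(u)$ for the
partner of~$u$, and $M(u)=\bot$ if $u$ has none. Every agent prefers all its
acceptable agents to~$\bot$. An acceptable pair $\{u,v\}$ \emph{blocks} $M$ if $u$
prefers $v$ to $M(u)$ and $v$ prefers $u$ to $M(v)$. A matching that no pair blocks
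is \emph{stable}. For $S\subseteq U$, the instance $I-S$ arises by removing the
agents of $S$ from $U$ and from all lists.

\subsection{Problem definitions}

We use the problem names of~\cite{CS25}.

\decprob{\DelMP\ (resp.\ \DelMA)}
{An instance $I$ of \SR, an integer budget $\ell$, and an acceptable pair $\{a,b\}$
(resp.\ an agent $a$).}
{Can we choose $S\subseteq U$ with $|S|\le\ell$ so that some stable matching of
$I-S$ contains $\{a,b\}$ (resp.\ covers $a$)?}

\section{Control by deleting agents}\label{sec:control}

\begin{theorem}[Chen and Schlotter~\cite{CS25}]\label{thm:main}
For strict, possibly incomplete preference lists, \DelMP\ and \DelMA\ are
in~$\mathrm{P}$.
\end{theorem}

\begin{proof}
It is enough to solve \DelMP, since for \DelMA\ we can try each agent $b$ that is
acceptable to~$a$.

\mypara{Tables.}
A \emph{table} $T$ gives each agent $u$ a strictly ordered list $T(u)$, possibly
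empty. Its entries are other agents, optionally followed by~$\bot$, and $u$ lists
$v$ if and only if $v$ lists~$u$. We write $\fst(u)$, $\snd(u)$, and $\lst(u)$ for
the respective entries of $T(u)$. A \emph{solution} of $T$ is a pair $(S,M)$, where
$S\subseteq U$ is a set of \emph{deleted} agents and $M$ is a matching on
$U\setminus S$, such that
\begin{compactenum}[(i)]
\item $M(u)\in T(u)$ for every $u\notin S$, and
\item no two undeleted agents block $M$ with respect to the lists of $T$.
\end{compactenum}
Thus an agent whose list lacks $\bot$ must be matched or deleted. Deleting everybody
gives a solution. Let $\opt(T)$ be the least value of $|S|$ in a solution, and call
the solutions attaining it \emph{optimal}.

A solution \emph{gives $v$ its last entry} if $v\notin S$ and $M(v)=\lst(v)$. To
\emph{trim} an agent $v$ with a non-empty list means to remove $w=\lst(v)$ from
$T(v)$ and, if $w$ is an agent, to remove $v$ from $T(w)$.

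\begin{clm}\label{clm:trim}
The solutions after trimming $v$ are exactly those solutions before trimming that do
not give $v$ its last entry.
\end{clm}

\begin{claimproof}
Let $w=\lst(v)$. Condition~(i) holds after trimming if and only if it held before
and $v$ is deleted or $M(v)\ne w$. Under~(i), an undeleted $v$ does not prefer $w$
to $M(v)$. So the removed entry is in no blocking pair, and (ii) is unaffected.
\end{claimproof}

\mypara{The exchange.}
Call a non-empty set $Y$ of agents \emph{improvable} if every $v\in Y$ lists an agent
$c(v)\neq\lst(v)$ with the following property:
\begin{equation}\label{eq:imp}
\text{if $c(v)$ lists $w$ ahead of $v$, then $w\in Y$ and $\lst(w)=c(v)$.}
\end{equation}

\begin{clm}\label{clm:exchange}
Trimming any one agent $y$ of an improvable set $Y$ leaves $\opt(T)$ unchanged.
\end{clm}

\begin{claimproof}
By Claim~\ref{clm:trim}, we need an optimal solution of $T$ that does not give $y$
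its last entry. Take an optimal solution $(S,M)$, and let $Z$ be the set of agents in
$Y$ to which it gives their last entries. We may assume that $y\in Z$. Dissolve all
pairs of $M$ that meet~$Z$. Let $R$ consist of $S$ and the agents outside $Z$ that
have just lost their partners. Then $R\cap Z=\emptyset$ and $|R|\le|S|+|Z|$.

We show that $c$ maps $Z$ injectively into~$R$. Let $v\in Z$ and $u=c(v)$.
By~\eqref{eq:imp}, $v$ is the first agent in $T(u)$ whose last entry is not~$u$, so
$u$ determines~$v$. If $u\in S$, then $u\in R$. Otherwise, $v$ prefers $u$ to $M(v)$
but $\{u,v\}$ does not block, so $u$ lists $w=M(u)$ ahead of~$v$. Hence $u\notin Z$,
while $w\in Z$ by~\eqref{eq:imp}. So again $u\in R$.

Now match each $v\in Z$ with $c(v)$, keep the pairs that were not dissolved, and let
the deleted set be $S'=R\setminus c(Z)$. This gives a matching on $U\setminus S'$
that satisfies~(i), and $|S'|=|R|-|Z|\le|S|$. No agent of $c(Z)$ is in a blocking
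pair, because by~\eqref{eq:imp} everyone it prefers to its new partner ranks it last.
Every other agent outside $S'$ was undeleted before and is no worse off now, so no
two of these block either. The new solution is therefore optimal, and it matches $y$
with $c(y)\ne\lst(y)$.
\end{claimproof}

\begin{clm}\label{clm:find}
If some list has at least two entries, then an improvable set exists and can be found
with $O(n)$ look-ups of first, second, and last entries.
\end{clm}

\begin{claimproof}
Let $P$ be the set of agents that list some agent. Then $\fst$ maps $P$ to~$P$.

\myparaI{Case 1: $\lst(\fst(u))\ne u$ for some $u\in P$.}
With $v=\fst(u)$ and $c(v)=u$, the set $\{v\}$ is improvable.

\myparaI{Case 2: $\lst(\fst(u))=u$ for all $u\in P$.}
Then $\fst$ is injective, so it is a permutation of $P$ with inverse $\lst$. In
particular, no agent of $P$ lists~$\bot$. Let $Q\subseteq P$ be the non-empty set of
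agents with at least two entries. If $u\in P$ lists only~$v$, then
$\fst(u)=\lst(u)=v$, hence $\lst(v)=\fst(v)=u$, and $v$ lists only~$u$. It follows
that agents of $Q$ list only agents of~$Q$. Therefore
\[
w\mapsto\snd(\lst(w))
\]
maps $Q$ to itself. Iterate this map to find a cycle, and let $Y$ be the set of
agents on it. For $v\in Y$ with predecessor $w$ on the cycle, put $c(v)=\lst(w)$. The
list of $c(v)$ begins with $w,v$, so \eqref{eq:imp} holds. Moreover
$c(v)\ne\lst(v)$, because $w\ne v$ and $\lst$ is injective on~$P$.
\end{claimproof}

\begin{algorithm}[t]
\caption{Solving \DelMP\ by trimming}\label{alg}
\DontPrintSemicolon
\KwIn{An instance $I$, a budget $\ell$, and an acceptable pair $\{a,b\}$}
Form a table by appending $\bot$ to each list of $I$\label{ln:init}\;
\lWhile{$\fst(a)\ne b$}{trim the agent $\fst(a)$\label{ln:a}}
\lWhile{$\fst(b)\ne a$}{trim the agent $\fst(b)$\label{ln:b}}
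Trim $a$ until $b$ is its only entry, and $b$ until $a$ is its only entry\label{ln:ab}\;
\While{some list has at least two entries\label{ln:loop}}{
  Find an improvable set and trim one of its agents\label{ln:trim}\;
}
Answer ``yes'' if at most $\ell$ lists are empty, and ``no'' otherwise\;
\end{algorithm}

\mypara{The algorithm.}
Consider Algorithm~\ref{alg}. Each trim removes an acceptable pair or a copy
of~$\bot$, so there are at most $n+m$ trims. By Claim~\ref{clm:find}, the algorithm
runs in $O(n(n+m))$ time if the lists are doubly linked.

\mypara{Correctness.}
Let $T_0$ and $T_1$ be the tables after lines~\ref{ln:init} and~\ref{ln:ab}. The
solutions of $T_0$ are the pairs $(S,M)$ in which $M$ is a stable matching of $I-S$.
Let $k$ be the least $|S|$ among those with $\{a,b\}\in M$. We must show that the
algorithm ends with exactly $k$ empty lists.

Lines~\ref{ln:a}--\ref{ln:ab} never remove the pair $\{a,b\}$, and a solution
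containing this pair never gives the agent being trimmed its last entry. This is
clear on line~\ref{ln:ab}. On line~\ref{ln:a}, if $x=\fst(a)$ were given its last
entry, then $x$ would prefer $a$ to $M(x)\neq a$, and $\{a,x\}$ would block.
Line~\ref{ln:b} is symmetric. By Claim~\ref{clm:trim}, all solutions containing
$\{a,b\}$ survive, so $\opt(T_1)\le k$.

In $T_1$, the agents $a$ and $b$ list only each other. A solution without $\{a,b\}$
thus deletes both, and is improved by restoring them as a pair. So an optimal
solution of $T_1$ contains $\{a,b\}$, and by Claim~\ref{clm:trim} it is also a
solution of~$T_0$. Hence $\opt(T_1)=k$.

By Claim~\ref{clm:exchange}, the final table also has optimum~$k$. Each of its lists
has at most one entry. Every solution must delete the agents with empty lists.
Conversely, deleting just these and giving every other agent its only entry is a
solution. So exactly $k$ lists are empty.
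\qed
\end{proof}

In Example~\ref{exa}, lines~\ref{ln:a}--\ref{ln:ab} separate $a$ and $b$ from the
other agents, and Case~1 removes the remaining copies of~$\bot$. Case~2 then finds
$Y=\{x,y,z\}$. Trimming~$x$, say, removes the pair $\{x,z\}$, after which Case~1
trims $y$ and removes $\{x,y\}$. The only empty list is that of~$x$, so one deletion
is optimal.

\begin{remark}
Without lines~\ref{ln:a}--\ref{ln:ab}, the number of empty lists at the end is the
least number of deletions after which a stable matching exists. If we also append no
$\bot$ on line~\ref{ln:init}, it is the least number after which a perfect stable
matching exists. So the three claims also reprove that these two problems are
solvable in polynomial time~\cite{Tan90,Tan91b,BCK24}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The tractability of \DelMP\ and \DelMA\ follows from one exchange argument applied to
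Irving's list reductions. The exchange trades deleted agents for other agents, so it
needs every agent to be deletable at the same cost. Some such assumption is to be
expected: if only agents from a prescribed set may be deleted, it is already
NP-complete to decide whether a stable matching can be obtained at all~\cite{BCK24}.

\end{document}
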